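\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{informaltheorem}{Informal Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{gdcons}[theorem]{GD LR Decay Conditions}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\risk}{\mathcal{R}_{\mathcal{S}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Row by Row: A Short Proof of Lipschitz Control\\ under Learning Rate Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
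Sung, Khalil, Forman, Samu and Kratsios bound the Lipschitz constant of a randomly initialized multilayer perceptron (MLP) trained by gradient descent (GD) with a decaying learning rate (LR). Their proof relies on a theorem about the singular values of random matrices. We show that, under their hypotheses, a single scalar integral can replace that theorem. The argument uses no independence, and its constant is explicit and within $9\%$ of the best possible. A separate half-page argument recovers the width-free constant that their proof yields for directionally sub-Gaussian weights. We also correct one term of the original bound, which is valid for monotone decay but false for general rate functions.
\end{abstract}

\section{Introduction}

The Lipschitz constant of a neural network limits its sensitivity to perturbed inputs, and bounds on it enter standard generalization estimates~\cite{BFT}. Sung et al.~\cite{Sung} showed that this constant can be controlled through the step sizes of GD alone. The proof of their main result, \cite[Theorem 3.4]{Sung}, has two parts. The first adds up the lengths of the GD steps, and is elementary. The second bounds the spectral norms of the initial weight matrices by quoting \cite[Theorem 4.6.1]{Vershynin}, which rests on nets of the sphere, covering numbers, sub-exponential norms and Bernstein's inequality. Since nearly all of the work lies in the quoted result, we ask:
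\begin{equation}
\tag{Q}
\text{\emph{Does Lipschitz control by learning rate decay require random matrix theory?}}
\end{equation}

The answer is \textbf{no}. The hypotheses of \cite{Sung} bound the tail of the \emph{length} of each row of the initial weights. The squared Frobenius norm of a weight matrix is a multiple of the average squared row length, and an average inherits a tail bound by convexity. Passing from the spectral norm to the Frobenius norm normally costs a factor depending on the dimensions. Here that factor is absorbed by the constant, because the same hypotheses force every width to be at most $2c^2$, where $c$ is the tail parameter.

\begin{informaltheorem}
For monotone decay, the Lipschitz bound of \cite{Sung} holds at all epochs simultaneously, with the original probability and with the constant $\kappa=\sqrt2\,c^2$. The rows of the initial weights need not be independent or centered.
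\end{informaltheorem}

\paragraph{Our Contribution}
Theorem~\ref{thm:main} is the main theorem of \cite{Sung}, under weaker assumptions on the initialization. The probabilistic part of its proof is the integral~\eqref{eq:hinge}, used at two values of its parameter.

The \emph{proof} in \cite{Sung} gives more than the statement there. When weights are scaled by the input width, its constant depends only on one-dimensional marginals of the rows, so for Gaussian weights it does not grow with the width. So that nothing is lost, Theorem~\ref{thm:widthfree} establishes this version too. Neither theorem depends on the other, and neither proof quotes a concentration or random matrix result.

One correction is unavoidable. The bound in \cite{Sung} replaces a sum $\sum_{j\le t}g(j)$ by $G(t)+g(1)$, where $g=G'$. This step is valid when $g$ is non-increasing, as it is in the worked examples there, but monotonicity is not among the stated hypotheses. Without it the printed bound is false (Example~\ref{ex:spikes}). We prove the bound with the sum for every rate function, and deduce the printed form for non-increasing $g$.

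\subsection{Related Work}

\paragraph{Lipschitz Constants of Random and Trained Networks}
Geuchen et al.~\cite{Geuchen} estimate the Lipschitz constant of ReLU networks at initialization. The LR conditions studied here, and the telescoping argument that reduces training to initialization, are due to \cite{Sung}. We reprove that reduction as Lemma~\ref{lem:path} and claim no novelty for it.

\paragraph{Tails of Averages}
Vectors whose length has Gaussian tails are called norm-sub-Gaussian by Jin et al.~\cite{Jin}, who compare this notion with the usual directional one. Transferring a tail bound through the convex function $x\mapsto(x-a)_+$ is a known device; we use it as in Panchenko~\cite[Lemma 1]{Panchenko}. Our observation is that this device, together with the width bound it implies, suffices for the theorem of \cite{Sung}.

\paragraph{Spectral Norms without Nets}
The closest precedent for Theorem~\ref{thm:widthfree} is the net-free proof of the singular value estimate by Zhivotovskiy~\cite[Section 2.1]{Zhiv}, which builds on the PAC-Bayesian method of Catoni and his co-authors. The idea of averaging a bilinear form over a pair of shifted balls is taken from that proof. It uses the variational formula for relative entropy and estimates for sub-exponential norms, and it requires more rows than columns, which excludes square layers and the output layer. We use Jensen's inequality and a one-line Taylor estimate in their place, and treat all shapes at once. Liu, Power and Chen~\cite{LPC} average moment generating functions over spheres, using estimates for Bessel functions. Their matrix bound does not have the leading coefficient $1$ required here.

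\subsection{Paper Outline}
Section~\ref{s:prelim} fixes the model. Section~\ref{s:main} states the two theorems, and two examples that mark their limits. The proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{s:prelim}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $x_+=\max\{x,0\}$. The least Lipschitz constant of $f$ is $\Lip(f)$. As in \cite{Sung}, the superscript $[m]$ indicates a layer and the subscript $t$ an epoch.

\subsection{Background}

\paragraph{Isotropic Sub-Gaussian Distributions}
A random vector $X\in\R^q$ is \emph{isotropic} if $\E XX^\top=I_q$, in which case $\E\|X\|^2=q$. Following \cite{Sung}, we call $X$ \emph{$c$-sub-Gaussian} if
\begin{equation}\label{eq:normsg}
\Pr(\|X\|\ge x)\le 2e^{-x^2/c^2}\qquad\text{for all }x\ge0 .
\end{equation}
We call $X$ \emph{directionally $K$-sub-Gaussian} if
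\begin{equation}\label{eq:dirsg}
\E\exp\big(\ip{X}{u}^2/K^2\big)\le2\qquad\text{whenever }\|u\|\le1 .
\end{equation}
The second notion is the one used in \cite{Vershynin}. Integrating the tail shows that \eqref{eq:normsg} implies \eqref{eq:dirsg} with $K^2=3c^2$, but a much smaller $K$ may be admissible.

\paragraph{Multilayer Perceptrons}
Fix a depth $M\ge1$, positive integers $d_0,\dots,d_M$ with $d_M=1$, and an activation $\sigma\colon\R\to\R$, applied to vectors coordinatewise. The parameter $\theta$ consists of matrices $W^{[m]}\in\R^{d_m\times d_{m-1}}$ and biases $b^{[m]}\in\R^{d_m}$. It defines the network
\[
f_\theta=A^{[M]}\circ\sigma\circ A^{[M-1]}\circ\dots\circ\sigma\circ A^{[1]},
\qquad A^{[m]}(x)=W^{[m]}x+b^{[m]} .
\]

\subsection{Training Objectives and Dynamics}
For data $\mathcal S=\{(x_n,y_n)\}_{n=1}^N$, let $\risk(\theta)=\frac1N\sum_{n=1}^N(f_\theta(x_n)-y_n)^2$. Given LRs $\alpha_t^{[m]}\ge0$, GD updates the weights by
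\[
W_t^{[m]}=W_{t-1}^{[m]}-\alpha_t^{[m]}\,\nabla_{W^{[m]}}\risk(\theta_{t-1}),\qquad t\ge1 .
\]
The biases are updated in the same way, with LRs of their own.

A \emph{rate function} is a bounded non-decreasing map $G\colon[1,\infty)\to[0,\infty)$ with a continuous derivative $g$. We put $\Gamma(t)=\sum_{j=1}^t g(j)$. If $g$ is non-increasing, then
\begin{equation}\label{eq:sumint}
\Gamma(t)\le g(1)+\int_1^t g(x)\,dx\le G(t)+g(1).
\end{equation}

\section{Main Results}\label{s:main}

\begin{setting}\label{setting}
The activation $\sigma$ is Lipschitz and differentiable, $G$ is a rate function, and $C_1,\dots,C_M$ are positive constants. The data $\mathcal S$ may be random, with any law.
\end{setting}

\begin{assumption}[Parameter Initialization]\label{ass}
For each $m$ there is a number $\nu_m\ge\min\{d_{m-1},d_m\}$ such that every row of $\sqrt{\nu_m}\,W_0^{[m]}$ is isotropic and $c$-sub-Gaussian.
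\end{assumption}

Assumption 3.2 of \cite{Sung} takes $\nu_m=d_m$, while the proof there takes $\nu_m=d_{m-1}$. Both scalings are covered. The further requirements in \cite{Sung}, that the rows be independent, centered and independent of the data, are not needed.

\begin{gdcons}\label{cons}
For all $t\ge1$ and $1\le m\le M$,
\[
\alpha_t^{[m]}\sum_{n=1}^N\big\|\big(f_{\theta_{t-1}}(x_n)-y_n\big)\,\nabla_{W^{[m]}}f_{\theta_{t-1}}(x_n)\big\|\le C_m\,g(t).
\]
\end{gdcons}

These are the conditions of \cite{Sung} on the weights, with the denominators cleared. We impose none on the biases.

\subsection{Lipschitz Regularity from Row Lengths}

\begin{theorem}[Lipschitz Control; cf.\ {\cite[Theorem 3.4]{Sung}}]\label{thm:main}
In Setting~\ref{setting}, let Assumption~\ref{ass} and Conditions~\ref{cons} hold, and put $\kappa=\sqrt2\,c^2$. For every $\eta>0$, with probability at least $1-2Me^{-\eta^2}$, all $t\ge1$ satisfy
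\begin{equation}\label{eq:main}
\Lip(f_{\theta_t})\le\Lip(\sigma)^{M-1}\prod_{m=1}^M
\left[\sqrt{\frac{d_m}{d_{m-1}}}+\kappa\Big(1+\frac{\eta}{\sqrt{d_{m-1}}}\Big)+\frac{2C_m}{N}\,\Gamma(t)\right].
\end{equation}
If $g$ is non-increasing, then $\Gamma(t)$ may be replaced by $G(t)+g(1)$.
\end{theorem}

The proof shows that the term $\sqrt{d_m/d_{m-1}}$ may even be omitted. Although the Frobenius norm is a crude tool, no finer argument can improve much on this $\kappa$ as a function of $c$.

\begin{example}[The Constant Is Nearly Optimal]\label{ex:sharp}
For $M=1$ and every $d_0$, there is an initialization satisfying \cite[Assumption 3.2]{Sung}, with $c^2=d_0/(1+\ln2)$, for which the conclusion of Theorem~\ref{thm:main} requires
\[
\kappa\ge\sqrt{1+\ln2}\;c^2>1.3\,c^2 .
\]
\end{example}

The last sentence of the theorem does not extend to all rate functions.

\begin{example}[A Rate Function with Spikes]\label{ex:spikes}
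There is a GD trajectory satisfying every hypothesis of \cite[Theorem 3.4]{Sung} for which $\Lip(f_{\theta_t})\ge t$ for all $t$, with probability one. Since $G$ is bounded, \eqref{eq:main} with $G(t)+g(1)$ in place of $\Gamma(t)$ fails for large $t$, whatever the values of $\kappa$ and $\eta$.
\end{example}

\subsection{A Width-Free Constant for Independent Rows}

For a standard Gaussian vector in $\R^q$, the best $c^2$ in \eqref{eq:normsg} is of order $q$, whereas \eqref{eq:dirsg} holds with $K^2=8/3$ for every $q$. When $\nu_m=d_{m-1}$ and the rows are independent, $K$ can take the place of $c$.

\begin{theorem}[Width-Free Lipschitz Control]\label{thm:widthfree}
In Setting~\ref{setting}, let Conditions~\ref{cons} hold. Suppose that each $\sqrt{d_{m-1}}\,W_0^{[m]}$ has independent, isotropic, directionally $K$-sub-Gaussian rows. Then the conclusions of Theorem~\ref{thm:main} hold with $\kappa=5K^2$, with probability at least $1-Me^{-\eta^2}$.
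\end{theorem}

In particular, independent $\mathcal N(0,1/d_{m-1})$ weights admit $\kappa=40/3$ for every architecture.

\section{Conclusion and Future Work}

Under the hypotheses of \cite{Sung}, Lipschitz control by LR decay follows from the triangle inequality and one tail integral. Independence of the rows is used only to obtain a width-free constant. Both proofs see the optimizer only through the lengths of its steps, so they also apply to stochastic or momentum methods whose steps obey~\eqref{eq:step}. We have not examined the generalization and convergence results of \cite{Sung}, and it would be useful to revisit them with these explicit constants.

\begin{thebibliography}{9}

\bibitem{BFT}
P.~L. Bartlett, D.~J. Foster and M.~Telgarsky.
Spectrally-normalized margin bounds for neural networks.
\emph{Advances in Neural Information Processing Systems} 30, 2017.

\bibitem{Sung}
K.~Sung, K.~Khalil, N.~Forman, S.~Samu and A.~Kratsios.
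Step by step: Adaptive gradient descent for training $L$-Lipschitz neural networks.
arXiv:2502.03792, 2025.

\bibitem{Vershynin}
R.~Vershynin.
\emph{High-Dimensional Probability: An Introduction with Applications in Data Science}.
Cambridge University Press, 2018.

\bibitem{Geuchen}
P.~Geuchen, D.~St\"oger, T.~Telaar and F.~Voigtlaender.
Upper and lower bounds for the Lipschitz constant of random neural networks.
arXiv:2311.01356, 2023.

\bibitem{Jin}
C.~Jin, P.~Netrapalli, R.~Ge, S.~M. Kakade and M.~I. Jordan.
A short note on concentration inequalities for random vectors with subGaussian norm.
arXiv:1902.03736, 2019.

\bibitem{Panchenko}
D.~Panchenko.
Symmetrization approach to concentration inequalities for empirical processes.
\emph{Annals of Probability} 31, 2003. arXiv:math/0405354.

\bibitem{Zhiv}
N.~Zhivotovskiy.
Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle.
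\emph{Electronic Journal of Probability} 29, 2024. arXiv:2108.08198.

\bibitem{LPC}
Z.~Liu, S.~Power and Y.~Chen.
A new proof of sub-Gaussian norm concentration inequality.
arXiv:2503.14347, 2025.

\end{thebibliography}

\appendix

\section{Proofs}\label{app}

Both theorems start from the same deterministic estimate.

\begin{lemma}[Reduction to Initialization]\label{lem:path}
In Setting~\ref{setting} and under Conditions~\ref{cons}, all $t\ge1$ satisfy
\[
\Lip(f_{\theta_t})\le\Lip(\sigma)^{M-1}\prod_{m=1}^M\Big[\|W_0^{[m]}\|+\frac{2C_m}{N}\,\Gamma(t)\Big].
\]
\end{lemma}

\begin{proof}
Since $\nabla\risk(\theta)=\frac2N\sum_n(f_\theta(x_n)-y_n)\nabla_\theta f_\theta(x_n)$, the triangle inequality and Conditions~\ref{cons} give
\begin{equation}\label{eq:step}
\|W_j^{[m]}-W_{j-1}^{[m]}\|\le \frac{2C_m}{N}\,g(j).
\end{equation}
Summing over $j\le t$ shows that the $m$th bracket bounds $\|W_t^{[m]}\|$, the Lipschitz constant of the $m$th affine map. Each of the $M-1$ activation layers has Lipschitz constant $\Lip(\sigma)$, and Lipschitz constants are submultiplicative under composition.
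\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $X$ be a row of $\sqrt{\nu_m}\,W_0^{[m]}$ and let $Z=\|X\|^2/c^2$. By \eqref{eq:normsg}, for every $a\ge0$,
\begin{equation}\label{eq:hinge}
\E(Z-a)_+=\int_a^\infty\Pr(Z>z)\,dz\le2e^{-a}.
\end{equation}
First take $a=0$. By isotropy, $d_{m-1}=\E\|X\|^2\le2c^2$. This holds for every $m$, and $d_M=1$, so all of $d_0,\dots,d_M$ are at most $2c^2$.

Next take $a=\eta^2$. Let $\bar Z_m$ be the average of $Z$ over the $d_m$ rows of layer $m$. By Markov's inequality and the convexity of $x\mapsto(x-\eta^2)_+$,
\[
\Pr(\bar Z_m>1+\eta^2)\le\E(\bar Z_m-\eta^2)_+\le2e^{-\eta^2}.
\]
Hence, with probability at least $1-2Me^{-\eta^2}$, every layer satisfies
\[
\|W_0^{[m]}\|^2\le\|W_0^{[m]}\|_F^2=\frac{d_m}{\nu_m}\,c^2\bar Z_m
\le\frac{\max\{d_{m-1},d_m\}}{d_{m-1}}\,c^2(1+\eta^2)
\le\frac{2c^4(1+\eta^2)}{d_{m-1}}
\le\kappa^2\Big(1+\frac{\eta}{\sqrt{d_{m-1}}}\Big)^2 .
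\]
On this event Lemma~\ref{lem:path} gives \eqref{eq:main} for all $t$. The last assertion follows from \eqref{eq:sumint}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:widthfree}}

\begin{proof}
Fix $m$, and write $p=d_m$ and $q=d_{m-1}$. Let $X_1,\dots,X_p$ be the rows of $H=\sqrt q\,W_0^{[m]}$, and let $B$ be the unit ball of $\R^q$. Put
\[
S=\frac{H^\top H-pI_q}{K^2},\qquad
D=\frac{\|H\|^2-p}{4K^2},\qquad
r=\sqrt{q\ln4+\eta^2},\qquad
s=\frac{r}{\sqrt p+r}\in(0,1).
\]

\emph{Fixed directions.} For $u,v\in B$, let $Y_i=\ip{X_i}{u}\ip{X_i}{v}/K^2$. By isotropy, $\ip{u}{Sv}=\sum_i(Y_i-\E Y_i)$. The inequality $e^{|ab|}\le\frac12(e^{a^2}+e^{b^2})$ and \eqref{eq:dirsg} give $\E e^{|Y_i|}\le2$. Comparing power series gives $e^{sy}\le1+sy+s^2(e^{|y|}-1)$, so $\E e^{sY_i}\le1+s\E Y_i+s^2\le e^{s\E Y_i+s^2}$. By independence,
\begin{equation}\label{eq:fixed}
\E e^{s\ip{u}{Sv}}\le e^{ps^2}.
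\end{equation}

\emph{Random directions} (cf.\ \cite{Zhiv}). Hold $H$ fixed and choose a unit vector $z$ with $\|Hz\|=\|H\|$. Let $U,V$ be independent and uniform on $B$. With probability $4^{-q}$, both lie in the ball $\frac12(z+B)\subseteq B$. Conditionally on this event they are independent with mean $z/2$, so $\ip{U}{SV}$ has conditional mean $\ip{z}{Sz}/4=D$. Jensen's inequality yields
\[
\E_{U,V}\,e^{s\ip{U}{SV}}\ge4^{-q}e^{sD}.
\]
Taking expectations over $H$, and using Tonelli's theorem and \eqref{eq:fixed}, we obtain $\E e^{sD}\le4^qe^{ps^2}$.

\emph{The tail.} Isotropy and \eqref{eq:dirsg} give $1+K^{-2}\le2$, so $K\ge1$. If $\|H\|>\sqrt p+4K^2r$, then $D>r\sqrt p+r(\sqrt p+r)$. Since $r\ge s\sqrt p$, this implies $sD>ps^2+r^2$. By Markov's inequality,
\[
\Pr\big(\|H\|>\sqrt p+4K^2r\big)\le4^qe^{-r^2}=e^{-\eta^2}.
\]
Finally, $4r\le5(\sqrt q+\eta)$ because $16\ln4<25$. Thus $\|W_0^{[m]}\|\le\sqrt{p/q}+5K^2(1+\eta/\sqrt q)$ except with probability at most $e^{-\eta^2}$. A union bound over the layers, Lemma~\ref{lem:path} and \eqref{eq:sumint} complete the proof.
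\end{proof}

\subsection{Verification of the Examples}

Neither example is used in the proofs above.

\begin{proof}[Proof of Example~\ref{ex:sharp}]
Take $\nu_1=d_1=1$, $G\equiv0$, and all LRs equal to zero. Let $Z-\ln2$ be a standard exponential variable, so that $\Pr(Z\ge z)=\min\{1,2e^{-z}\}$. Let $U$ be uniform on the unit sphere of $\R^{d_0}$, with $Z$, $U$ and the data independent. The row $W_0^{[1]}=c\sqrt Z\,U^\top$ is centered and $c$-sub-Gaussian. It is isotropic because $c^2\,\E Z=d_0$.

For $\eta^2>\ln2$, the variable $\Lip(f_{\theta_t})=c\sqrt Z$ exceeds $c\eta$ with probability exactly $2e^{-\eta^2}$, and exceeds any smaller threshold with larger probability. The conclusion of Theorem~\ref{thm:main} therefore forces
\[
d_0^{-1/2}+\kappa\big(1+\eta/\sqrt{d_0}\big)\ge c\eta .
\]
Letting $\eta\to\infty$ gives $\kappa\ge c\sqrt{d_0}=\sqrt{1+\ln2}\;c^2$.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:spikes}]
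Define
\[
g(x)=\sum_{k\ge1}k\,\big(1-2^k|x-k|\big)_+,\qquad G(t)=\int_1^tg(x)\,dx .
\]
The summands are supported on the disjoint intervals $[k-2^{-k},k+2^{-k}]$. Hence $g$ is continuous, $g(k)=k$ for each positive integer $k$, and $G\le\sum_kk2^{-k}=2$. So $G$ is a rate function.

Take $M=d_0=N=C_1=1$ and $(x_1,y_1)=(1,0)$, with no cap on the weights, as \cite{Sung} permits. Keep the bias at $0$ by giving it LR zero. Let $W_0$ be a uniform random sign, which is centered, isotropic and $2$-sub-Gaussian. The LR $\alpha_t=t/|W_{t-1}|$ meets Conditions~\ref{cons} with equality, and gives
\[
W_t=W_{t-1}-2t\operatorname{sign}(W_{t-1}).
\]
By induction, $|W_t|=2t-|W_{t-1}|\in\{t,t+1\}$ for all $t\ge1$. In particular the LRs are well defined, and $\Lip(f_{\theta_t})=|W_t|\ge t$.
\end{proof}

\end{document}
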